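# Choosing the Noise Tolerance in Semirandom Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

In semirandom matrix completion, each entry of a noisy $n\times n$ matrix with a rank-$r$ signal is revealed with probability $p$. An adversary who sees the noise then reveals more entries. Bhaskara, Ruwanpathirana and Wijewardena (2021) minimize the nuclear norm subject to matching every revealed entry within a tolerance $\delta$, computed from a known Gaussian noise level. We ask how to choose $\delta$ when the noise is unknown. We show that cross-validation can lose a factor $p^{-1/2}$, and that $\delta$ can instead be read from the Lagrange multipliers of the program. The resulting estimator needs only an upper bound on the rank times the incoherence. When that bound is a constant, it is minimax optimal up to a constant factor, simultaneously for every symmetric log-concave noise law and every $p$ between $C\log^2 n/n$ and $1/2$. The optimal error per entry is the distance between the upper $r/n$ and $r/(np)$ quantiles of the noise. We apply the estimator to principal component regression.

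## 1 Introduction

Matrix completion asks for a low-rank matrix $M^*\in\mathbb R^{n\times n}$, given some entries of $M=M^*+E$. It is also the first step of principal component regression (PCR) when covariates are noisy or missing (Agarwal et al., 2019). Most guarantees assume that the observed set $\Omega$ contains each entry independently with probability $p$.

Bhaskara, Ruwanpathirana and Wijewardena (2021), henceforth BRW, allow an adversary who sees $M$ and $M^*$ to enlarge $\Omega$ to any set $\widetilde\Omega$. Their estimator is the semidefinite program

$$\mathrm{SDP}(\delta):\qquad \min\|Z\|_*\quad\text{subject to}\quad |Z_{ij}-M_{ij}|\le\delta\quad\forall (i,j)\in\widetilde\Omega. \tag{1}$$

Write $\mathrm{err}(Z)=\|Z-M^*\|_F/n$. For Gaussian noise of variance $\sigma^2$, BRW take $\delta=4\sigma\sqrt{\log n}$, which keeps $M^*$ feasible. They prove

$$\mathrm{err}(Z)=O\big(\kappa^3r^3\mu^2\,\sigma\sqrt{\log n}\,/\,p\big),\tag{2}$$

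where $\kappa$ is the condition number and $\mu$ the incoherence. For unknown $\sigma$ they suggest cross-validation. We ask: *can $\delta$ be chosen from semirandom data alone, and how accurate is* $\mathrm{SDP}(\delta)$ *when $\delta$ is chosen well?*

**Why the model makes this difficult.** The adversary interferes with the usual ways of tuning. A held-out set consists largely of entries that the adversary picked. Residuals do not follow the noise law, because entries can be revealed according to their noise. Even $p$ cannot be found by counting observations.

### 1.1 Our results

**Result about matrix completion.** Each constraint in (1) has a Lagrange multiplier. Call the sum of the absolute multipliers in a row or column its *load*. Our algorithm bisects on $\delta$ and accepts a value if the root mean square load is at most $100\sqrt R$, where $R$ is any upper bound on $\mu r$. It does not use $p$, $\sigma$ or the shape of the noise.

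Let $Q(\tau)$ be the upper $\tau$-quantile of the noise, and put

$$\omega_*=Q\Big(\frac rn\Big)-Q\Big(\frac r{np}\Big).\tag{3}$$

**Theorem (informal).** Let the noise be symmetric and log-concave, and let $CR^2\log^2n/n\le p\le 1/2$. Against every adversary, the algorithm has error $O\big(\frac{R\log 2R}{r}\,\omega_*\big)$. Every estimator, even one that knows $r$, $p$ and the noise law, has error $\Omega(\omega_*)$ on some instance.

The formal statements are Theorems 1 and 2. The bounds match for constant $R$, and differ by $O(\mu\log 2\mu r)$ for $R=\mu r$. Thus one procedure attains all of the following rates, where $\sigma$ is the standard deviation.

| Noise | Order of $\omega_*$ |
|---|---|
| Laplace | $\sigma\log(1/p)$ |
| Gaussian | $\sigma\log(1/p)/\sqrt{\log n}$ |
| Density proportional to $(b^2-x^2)_+^{\alpha-1}$, fixed $\alpha>1$ | $\sigma\,(r/np)^{1/\alpha}$ |
| Uniform | $\sigma\, r/(np)$ |

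For Gaussian noise our error is always $O(\sigma\sqrt{\log n})$. This removes the factor $\kappa^3r^3\mu^2/p$ from (2), as well as BRW's assumption that the noise is small relative to the signal. For constant $p$ and $R$ the error tends to zero, which no tolerance that keeps $M^*$ feasible can guarantee. For uniform noise the error is quadratically smaller than the least-squares rate $\sigma\sqrt{r/(np)}$, despite the adversary.

**Result about cross-validation.** We give a rank-two instance on which hold-out validation prefers the zero matrix to the solution computed with the true $\sigma$. It loses a factor of order $p^{-1/2}$ (Theorem 3). The adversary only reveals a fixed block.

**Result about PCR.** The completion bound gives a prediction bound for PCR that requires no knowledge of the covariate noise (Theorem 4).

### 1.2 Related work

Cheng and Ge (2018) study noiseless semirandom completion. Kelner et al. (2024) give a nearly linear time algorithm that also handles noise. Their algorithm is much faster than ours, but its error bound, like (2), scales with the largest noise entry. Chen et al. (2026) treat informative missingness through a joint low-rank model, whereas we leave the adversary unrestricted.

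For random observations, Candès and Plan (2010) and Chen et al. (2020) analyze nuclear norm methods under noise. Klopp (2014) and Yang and Ma (2022) remove the need to know $\sigma$ by using a square-root loss. Krahmer and Stöger (2021) show that a feasible point with smaller nuclear norm than $M^*$ can be far from $M^*$. For this reason our proof uses the optimality conditions. The total load is, up to a constant, the slope of the optimal value of (1), so our rule is a relative of the L-curve method (Hansen, 1992).

The closest statistical precedent is Ma et al. (2024). They estimate a Gaussian mean when missingness depends on the data, and obtain a rate of order $1/\sqrt{\log n}$ from the sample extremes. Our lower bound extends their density-matching idea to other noise laws and to matrices. Yi and Neykov (2021) obtain fast rates from entrywise constraints in regression with uniform noise. Kao et al. (2024) and Compton and Valiant (2025) adapt to an unknown noise shape in location estimation without an adversary.

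Lemma 2 combines PAC-Bayes margin arguments (Langford and Shawe-Taylor, 2002; McAllester, 2003) with random hyperplane sketches (Goemans and Williamson, 1995; Charikar, 2002).

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $J$ for the all-ones matrix. We assume $n\ge2$ and that semidefinite programs are solved exactly.

A *line* is a row or a column. For a vector $c$ indexed by the $2n$ lines, $\mathrm{rms}(c)=(\frac1{2n}\sum_vc_v^2)^{1/2}$.

### 2.1 Model for semirandom matrix completion

The matrix $M^*=U\Sigma V^T$ has rank $r\ge1$. It is $\mu$-incoherent: every row of $U$ and $V$ has squared norm at most $\mu r/n$. Let
$$\mathcal P_{T^\perp}(X)=(I-UU^T)X(I-VV^T),\qquad \mathcal P_T(X)=X-\mathcal P_{T^\perp}(X).$$
Then $\|\mathcal P_T(e_ie_j^T)\|_F^2\le2\mu r/n$.

The set $\Omega$ is as in the introduction, and $\widetilde\Omega\supseteq\Omega$ may depend on $M^*$, $E$ and $\Omega$. Unless stated otherwise, the entries of $E$ are i.i.d., independent of $\Omega$, with a symmetric log-concave density $f$. Put $\bar F(x)=\Pr(E_{ij}>x)$ and $Q=\bar F^{-1}$. We use three standard facts.

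* **(N1)** $\bar F$ is log-concave.
* **(N2)** $f$ is nonincreasing on $[0,\infty)$. Hence $\bar F$ is convex there, and $Q$ is convex on $(0,1/2]$.
* **(N3)** $f(x)f(x'-t)\ge f(x-t)f(x')$ for $x<x'$ and $t>0$.

### 2.2 The PCR model

The responses are $y=M^*\beta^*+\zeta$, where $\zeta\sim\mathcal N(0,\gamma^2I)$ is independent of $(M,\widetilde\Omega)$. The goal is to predict $M^*\beta^*$.

## 3 Self-tuned semirandom matrix completion

The dual of (1) is
$$\max\ \langle Y,M\rangle-\delta\sum_{ij}|Y_{ij}|\quad\text{subject to}\quad\|Y\|\le1,\quad Y_{ij}=0\ \text{ off }\widetilde\Omega.$$
Strong duality holds. An *optimal pair* $(Z,Y)$ consists of any primal and any dual optimum. For a line $v$, let $L_v$ be the sum of $|Y_{ij}|$ along $v$. Put $\mathrm{load}(Y)=\mathrm{rms}(L)$.

**Algorithm 1** (Tuning by multipliers)

Input: the revealed entries, an integer $R\ge\mu r$, and a precision $\eta>0$.

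1. Set $\delta_-=0$, $\delta_+=\max_{\widetilde\Omega}|M_{ij}|$ and $\widehat Z=0$.
2. While $\delta_+-\delta_->\eta$, compute an optimal pair $(Z,Y)$ at $\delta=(\delta_-+\delta_+)/2$.
   * If $\mathrm{load}(Y)\le100\sqrt R$, set $\delta_+=\delta$ and $\widehat Z=Z$.
   * Otherwise set $\delta_-=\delta$.
3. Return $\widehat Z$.

The number of iterations is logarithmic in $1/\eta$, so $\eta$ can be taken exponentially small. We do not need the load to be monotone in $\delta$.

**Parameter choices and assumptions.** Fix a large absolute constant $C_1$, and then a large absolute constant $C_2$. Assume
$$np\ge C_2R^2\log^2n.\tag{4}$$
For the analysis only, put
$$K=C_1R\log 2R,\qquad \delta_0=Q\Big(\frac rn\Big),\qquad \omega=\delta_0-Q\Big(\frac K{np}\Big).$$
The constants ensure $2r\le K\le np/2$.

**Theorem 1.** *Assume (4). Each of the following holds with probability at least $1-1/n$, for all $\widetilde\Omega\supseteq\Omega$ simultaneously.*

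*(a) For symmetric log-concave noise, $\mathrm{err}(\widehat Z)\le40(\omega+\eta)$. If $p\le1/2$, then $\omega\le(2K/r)\,\omega_*$.*

*(b) For every matrix $E$, even one depending on $\Omega$, $\mathrm{err}(\widehat Z)\le80\|E\|_\infty+40\eta$.*

**Remark (the best tolerance can exclude the truth).** Take Gaussian noise, constant $p$ and $R$, and $M^*=\Lambda J$ with $\Lambda\ge\sigma\sqrt{\log n}$. Theorem 1 gives error $O(\sigma/\sqrt{\log n}+\eta)$. Feasibility of $M^*$ requires $\delta\ge(2-o(1))\sigma\sqrt{\log n}$, whereas $\delta_0\le\sigma\sqrt{2\log n}$.

For such a $\delta$, let $t=\min(\delta-\delta_0,\Lambda)$, and let $E'$ be $E$ soft-thresholded at $\delta_0$. Then $(\Lambda-t)J+E'$ is feasible, so a minimizer $Z$ satisfies
$$n\Lambda-\|Z-M^*\|_F\le\langle J/n,Z\rangle\le\|Z\|_*\le n(\Lambda-t)+\textstyle\sum_{ij}|E'_{ij}|.$$
The last sum has expectation $O(n\sigma)$. Hence $\mathrm{err}(Z)=\Omega(\sigma\sqrt{\log n})$ with probability tending to one.

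The proof of Theorem 1 rests on two lemmas. The first is deterministic and does not need $M^*$ to be feasible. It limits how much the part of the error outside the tangent space can concentrate on a few lines.

**Lemma 1.** *Let $(Z,Y)$ be an optimal pair at tolerance $\delta$, and let $\Delta=Z-M^*$. For any $\delta_0\ge0$, put $S_{ij}=(|E_{ij}|-\delta_0)_+$. There are vectors $x_i,x'_j$ with $\mathcal P_{T^\perp}(\Delta)_{ij}=\langle x_i,x_j'\rangle$, and a vector $c\ge0$, such that*
$$w_v+(\delta-\delta_0)L_v\le c_v\ \text{ for every line }v,\qquad \mathrm{rms}(c)\le\frac{\|S\|_F}{\sqrt n}+2\sqrt{\mu r}\,\mathrm{err}(Z).$$
*Here $w_v$ is the squared norm of the vector attached to line $v$.*

The second lemma says that a matrix of this form cannot have a large positive part while staying below random ceilings.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $W\ge2$, $A=C_0W^2\log W$ and $B=C_0W^4\log^2n\le n$. Fix vectors $\phi_{ij}$ with $\|\phi_{ij}\|^2\le W^2n$. Let $s_{ij}\in\mathbb R\cup\{\infty\}$ be independent, with*
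$$\Pr(s_{ij}\le u)\ge q(u):=\min(Au,B)/n\qquad\text{for all }u\ge1/20.$$
*With probability at least $1-n^{-2}$, every matrix of the form*
$$D_{ij}=\langle h,\phi_{ij}\rangle+\langle x_i,x'_j\rangle,\qquad\|h\|\le1,\qquad\sum_i\|x_i\|^4+\sum_j\|x_j'\|^4\le W^2n,\tag{5}$$
*that satisfies $D\le s$ entrywise has $\sum_{ij}(D_{ij})_+^2\le n^2/4$.*

### 3.1 Proof of Theorem 1

We begin with part (a), and fix two events that do not involve the adversary.

**The noise above $\delta_0$ is small.** Since $\bar F(\delta_0-\omega)\ge2\bar F(\delta_0)$, (N1) gives $\bar F(\delta_0+x)\le(r/n)2^{-x/\omega}$ for $x\ge0$. Thus $\mathbb ES_{ij}^2\le9\omega^2r/n$ and $\mathbb ES_{ij}^4\le208\,\omega^4r/n$. By Chebyshev's inequality, with probability at least $1-1/(30n)$,
$$\|S\|_F\le10\sqrt{nr}\,\omega.\tag{6}$$

**The set $\Omega$ supplies enough tight constraints.** Define
$$s^\pm_{ij}=\frac1{40}+\frac{(\delta_0\pm E_{ij})_+}{40\,\omega}\quad\text{on }\Omega,\qquad s^\pm_{ij}=\infty\quad\text{off }\Omega.$$
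For $u\ge1/20$, symmetry gives $\Pr(s_{ij}^\pm\le u)\ge p\bar F(\delta_0-20u\omega)$. If $20u\omega\ge\delta_0$, this is at least $p/2$. Otherwise (N2) gives
$$\bar F(\delta_0-20u\omega)\ge20u\big(\bar F(\delta_0-\omega)-\bar F(\delta_0)\big)\ge\frac{10uK}{np}.$$
By (4) and the choice of $K$, Lemma 2 applies to both $s^+$ and $s^-$, with
$$W=150\sqrt R,\qquad\phi_{ij}=\big(n\,\mathcal P_T(e_ie_j^T),\,1\big).$$

Both conclusions and (6) hold together with probability at least $1-1/n$. The rest of the proof is deterministic.

**Claim 1.** Let $(Z,Y)$ be an optimal pair at $\delta$. If $\delta\ge\delta_0$ or $\mathrm{load}(Y)\le100\sqrt R$, then $\mathrm{err}(Z)\le40\max(\omega,\delta-\delta_0)$.

*Proof of Claim 1.* Put $a=(\delta_0-\delta)_+$, $b=(\delta-\delta_0)_+$ and $\rho=(\mathrm{err}(Z)^2+a^2)^{1/2}$. Suppose that $\rho>40\max(\omega,b)$. Under either hypothesis, Lemma 1 and (6) give
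$$\mathrm{rms}(w)\le100\sqrt R\,a+10\sqrt r\,\omega+2\sqrt{\mu r}\,\mathrm{err}(Z)\le103\sqrt R\,\rho.$$
Hence $\sum_v(w_v/\rho)^2\le W^2n$. The matrices $D^\pm=(\pm\Delta+aJ)/\rho$ therefore have the form (5), with $h=(\pm\mathcal P_T(\Delta)/n,\ a)/\rho$ and vectors $\pm x_i/\sqrt\rho$ and $x'_j/\sqrt\rho$.

On $\Omega$, feasibility of $Z$ gives
$$\pm\Delta_{ij}+a\le\pm E_{ij}+\delta+a=\pm E_{ij}+\delta_0+b.$$
So $D^\pm\le s^\pm$. Since $\max(D^+_{ij},D^-_{ij})=(|\Delta_{ij}|+a)/\rho$, Lemma 2 yields
$$n^2=\sum_{ij}\frac{\Delta_{ij}^2+a^2}{\rho^2}\le\sum_{ij}\big[(D_{ij}^+)_+^2+(D_{ij}^-)_+^2\big]\le\frac{n^2}2,$$
a contradiction. □

**Claim 2.** If $\delta\ge\delta_0+\omega$, every optimal pair is accepted.

*Proof of Claim 2.* Put $b=\delta-\delta_0\ge\omega$. By Lemma 1, (6) and Claim 1,
$$b\cdot\mathrm{load}(Y)\le10\sqrt r\,\omega+80\sqrt{\mu r}\,b\le90\sqrt R\,b.\qquad\square$$

By Claim 2, the algorithm always has $\delta_-<\delta_0+\omega$. It therefore stops with $\delta_+\le\delta_0+\omega+\eta$. The output belongs to an optimal pair at $\delta_+$ with load at most $100\sqrt R$; initially that pair is $(0,0)$. Claim 1 gives $\mathrm{err}(\widehat Z)\le40(\omega+\eta)$. For $p\le1/2$, convexity of $Q$ gives
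$$\frac{\omega}{\omega_*}\le\frac{K/(np)-r/n}{r/(np)-r/n}\le\frac{2K}r.$$

For part (b), apply Lemma 2 with $s_{ij}=1/20$ on $\Omega$ and $s_{ij}=\infty$ elsewhere. This event does not involve $E$. Repeat the two claims with any $\delta_0>\|E\|_\infty$ and $\omega=2\delta_0$, so that $S=0$ and $s^\pm\le s$. Then let $\delta_0$ decrease to $\|E\|_\infty$. □

### 3.2 Proof of Lemma 1

By strong duality and feasibility,
$$\|Z\|_*=\langle Y,M\rangle-\delta\sum|Y_{ij}|\le\langle Y,Z\rangle\le\|Z\|_*.$$
Both inequalities are therefore equalities. The first gives $Y_{ij}(M_{ij}-Z_{ij})=\delta|Y_{ij}|$ for every entry. For the compact SVD $Z=\hat U\hat\Sigma\hat V^T$, the second gives $Y\hat V=\hat U$ and $Y^T\hat U=\hat V$.

Let $\Pi=UU^T$. Let $x_i$ and $x_j'$ be the rows of
$$X=(I-\Pi)\hat U\hat\Sigma^{1/2},\qquad X'=(I-VV^T)\hat V\hat\Sigma^{1/2}.$$
Then $XX'^T=\mathcal P_{T^\perp}(\Delta)$. Put $G=Y\Delta^T$, so that $\|G\|_F\le\|\Delta\|_F$. Since $YZ^T=\hat U\hat\Sigma\hat U^T$ and $(M^*)^T(I-\Pi)=0$,
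$$XX^T=(I-\Pi)G(I-\Pi)=G-\Pi G-(I-\Pi)G\Pi.\tag{7}$$

Because $\|\Pi e_i\|^2\le\mu r/n$, Cauchy–Schwarz shows that the diagonals of $\Pi G$ and $(I-\Pi)G\Pi$ each have Euclidean norm at most $\sqrt{\mu r/n}\,\|\Delta\|_F$. The rows of $Y$ have norm at most one, so
$$G_{ii}=\sum_j\big(Y_{ij}E_{ij}-\delta|Y_{ij}|\big)\le(\delta_0-\delta)L_i+\|S_{i,\cdot}\|.$$
Take $c_i=\|S_{i,\cdot}\|+|(\Pi G)_{ii}|+|((I-\Pi)G\Pi)_{ii}|$. The diagonal of (7) gives the required inequality for rows. Transposing gives it for columns, and the triangle inequality bounds $\mathrm{rms}(c)$. □

### 3.3 Proof of Lemma 2

Write $w_i=\|x_i\|^2$ and $w'_j=\|x_j'\|^2$, and $w_v$ for either. The entries of $D$ are at most $2W\sqrt n$. Call $u=2^t/20$, for $t=0,1,\dots$, a *level* if $u\le W\sqrt n$. There are $O(\log n)$ levels. If $N_u$ is the number of entries with $D_{ij}>5u$, then
$$\sum_{ij}(D_{ij})_+^2\le\frac{n^2}{16}+100\sum_uu^2N_u.\tag{8}$$
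We bound $N_u$ by giving a short randomized description of $D$ at accuracy $u$.

**Descriptions.** Let $c_1\ge2$ be a constant to be chosen, and put $u_*=c_1W^2$. At level $u=2^t/20$, set
$$w_0=W\max(1,u/u_*),\qquad\nu=\frac{W^2}{2w_0^2},\qquad\lambda=2t+2\log c_1.$$
Set $k=\lceil u_*/u\rceil$ if $u\le u_*$, and $k=0$ otherwise.

A *description* consists of a vector $\tilde h$ and, for each line $v$, an integer $\ell_v\ge0$ and a string of $k$ signs. Put $\bar w_v=2^{\ell_v}w_0$. Let $d_{ij}$ be the Hamming distance between the strings of row $i$ and column $j$. The description determines
$$\tilde D_{ij}=\langle\tilde h,\phi_{ij}\rangle+\sqrt{\bar w_i\bar w_j'}\,\cos(\pi d_{ij}/k),$$
where the second term is omitted if $k=0$. It also determines $g_{ij}=\min(1,\,2e^{-\lambda}+g^0_{ij})$, where
$$g^0_{ij}=\begin{cases}2\exp\big(-uu_*/(5\bar w_i\bar w_j')\big)&u\le u_*,\\ \mathbf 1\{\bar w_i\bar w_j'>u^2\}&u>u_*.\end{cases}$$

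The *prior* on descriptions has independent components. The vector $\tilde h$ is centered Gaussian with covariance $u^2I/(2W^2n\lambda)$. The signs are uniform. Each $\ell_v$ equals $0$ with probability $1-\nu$, and equals $\ell\ge1$ with probability $\nu2^{-\ell}$.

Given $D$ as in (5), we define a *posterior* as follows.

* Shift the mean of $\tilde h$ to $h$.
* Let $\ell_v$ be the least nonnegative integer with $\bar w_v\ge w_v$. Thus $g$ is deterministic under the posterior.
* Pad each vector to squared norm $\bar w_v$, using one new coordinate for rows and another for columns. This preserves $\langle x_i,x'_j\rangle$. Record the signs of the inner products of the padded vectors with $k$ common independent Gaussian vectors.

**Claim 3.** Under the posterior, $\Pr(|\tilde D_{ij}-D_{ij}|>2u)\le g_{ij}$. The Kullback–Leibler divergence of the posterior from the prior is at most
$$H_u:=W^2n\lambda/u^2+2nk+6\nu n\log(e/\nu).$$

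*Proof of Claim 3.* The Gaussian error has variance at most $u^2/(2\lambda)$. It exceeds $u$ in absolute value with probability at most $2e^{-\lambda}$.

If $k>0$, each pair of signs differs with probability equal to the angle between the padded vectors divided by $\pi$. By Hoeffding's inequality, the second term of $\tilde D_{ij}$ misses $\langle x_i,x_j'\rangle$ by more than $u$ with probability at most $2\exp(-2ku^2/(\pi^2\bar w_i\bar w'_j))\le g^0_{ij}$. If $k=0$, use $\langle x_i,x_j'\rangle^2\le\bar w_i\bar w_j'$.

The vector $\tilde h$ and the signs contribute at most the first two terms of $H_u$. Lines with $\ell_v=0$ contribute at most $4\nu n$. Each other line contributes at most $4^{\ell_v-1}\log(e/\nu)$, and
$$\sum_{v:\,\ell_v\ge1}4^{\ell_v-1}\le\sum_vw_v^2/w_0^2\le2\nu n.\qquad\square$$

**Claim 4.** With probability at least $1-n^{-2}$, for every level and every $D\le s$ of the form (5),
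$$N_u\le5\sum_{ij}g_{ij}+\frac{4(H_u+4\log n)}{q(u)}.$$

*Proof of Claim 4.* Fix a level and put $q=q(u)$. By independent thinning, there are i.i.d. Bernoulli$(q)$ variables $\xi_{ij}\le\mathbf 1\{s_{ij}\le u\}$. For a description, put $\psi_{ij}=\mathbf 1\{\tilde D_{ij}>3u\}$ and
$$\Phi_1=\sum_{ij}(q/2-\xi_{ij})\psi_{ij},\qquad\Phi_2=\sum_{ij}(\xi_{ij}-2q)g_{ij}.$$
For each fixed description, $\mathbb E_\xi e^{\Phi_1}\le1$ and $\mathbb E_\xi e^{\Phi_2}\le1$. This follows from $1-e^{-1}\ge1/2$ and from $e^g-1\le2g$ on $[0,1]$.

By Markov's inequality and a union bound, with probability at least $1-n^{-2}$ the prior means of $e^{\Phi_1}$ and $e^{\Phi_2}$ are at most $n^4$ at all levels. The change-of-measure inequality
$$\mathbb E_{\rm post}\Phi\le\mathrm{KL}(\mathrm{post}\,\|\,\mathrm{prior})+\log\mathbb E_{\rm prior}e^{\Phi}$$
then bounds both posterior means by $H:=H_u+4\log n$, for all $D$ at once.

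If $\xi_{ij}=1$, then $D_{ij}\le u$, so $\mathbb E_{\rm post}\psi_{ij}\le g_{ij}$. If $D_{ij}>5u$, then $\mathbb E_{\rm post}\psi_{ij}\ge1-g_{ij}$. Hence
$$\frac q2\Big(N_u-\sum g_{ij}\Big)\le\sum\xi_{ij}g_{ij}+H\le2q\sum g_{ij}+2H.\qquad\square$$

**Summing the first term.** We show that $\sum_uu^2\sum_{ij}g_{ij}=O(n^2/c_1^2)$, with an absolute implied constant.

* The terms $2e^{-\lambda}$ contribute $O(n^2c_1^{-2}\sum_t(4/e^2)^t)=O(n^2/c_1^2)$.
* For $u\le u_*$, the weights $\bar w_v\le\max(W,2w_v)$ do not depend on $u$, and $\sum_v\bar w_v^2\le6W^2n$. A dyadic sum satisfies $\sum_uu^2e^{-u/x}=O(x^2)$. These levels therefore contribute $O(\sum_{ij}(\bar w_i\bar w_j')^2/u_*^2)=O(n^2/c_1^2)$.
* For $u>u_*$, we have $w_0=u/(c_1W)$. So $g^0_{ij}=1$ forces $4w_iw_j'>u^2$ or $2\max(w_i,w_j')>c_1Wu$. Summing $u^2$ over these levels gives
$$O\Big(\frac{(w_iw_j')^2}{u_*^2}+\frac{w_i^2+w_j'^2}{c_1^2W^2}\Big),$$
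and the sum of this over $i,j$ is $O(n^2/c_1^2)$.

Fix $c_1$ so that the first term of Claim 4 contributes at most $n^2/16$ to (8).

**Summing the second term.** Use $u^2/q(u)\le n(u/A+u^2/B)$. Up to constants that now depend on $c_1$, the parts of $H_u+4\log n$ contribute the following to $n^{-2}\sum_uu^2(H_u+4\log n)/q(u)$.

| Part | Contribution |
|---|---|
| $W^2n\lambda/u^2$ | $W^2/A+W^2\log^2n/B$ |
| The other terms of $H_u$ for $u\le u_*$, which are $O(nu_*/u)$ | $u_*\log u_*/A+u_*^2/B$ |
| $\nu n\log(e/\nu)$ for $u>u_*$, where $\nu=u_*^2/(2u^2)$ | $u_*/A+u_*^2\log^2n/B$ |
| $4\log n$, using $u\le W\sqrt n$ | $W/A+W^2\log n/B$ |

Each contribution is $O(1/C_0)$. For large $C_0$, the right side of (8) is at most $n^2/4$. □

## 4 Lower bounds

The first result shows that knowing the noise law and $p$ would help very little.

**Theorem 2.** *Fix a symmetric log-concave noise law, $p\le1/2$ and $1\le r\le np/2$. For every estimator $\widehat M$, there are a $3$-incoherent matrix $M^*$ of rank $r$ and a randomized adversary such that $\mathrm{err}(\widehat M)\ge\omega_*/23$ with probability at least $1/7$.*

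The second concerns *hold-out validation*. Each revealed entry is assigned to training or validation by a fair coin. The program (1) is solved on the training set for each $\delta$ in a finite grid, and the value with the least squared validation error is selected.

**Theorem 3.** *Let the noise be $\mathcal N(0,\sigma^2)$, let $np\ge C\log^2n$, and let $n\to\infty$ through multiples of $10^6$. There are a rank-two matrix with bounded $\mu,\kappa$ and an adversary such that the following holds with probability $1-o(1)$. For every grid in $[4\sigma\sqrt{\log n},\infty)$ whose largest value is at least $\|M\|_\infty$, the selected solution has*
$$\mathrm{err}(Z)\ge c\,\sigma\sqrt{(\log n)/p}.$$
*The same holds after refitting on all revealed entries. Here $C,c>0$ are absolute constants.*

The grid may contain BRW's tolerance for the true $\sigma$, whose error is $O(\sigma\sqrt{\log n})$ by Claim 1. We make no claim about grids that also contain smaller tolerances.

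### 4.1 Proof of Theorem 2

Put $\tau=r/(4np)$ and $t=Q(p\tau)-Q(\tau)$. Convexity of $Q$ gives $t\ge\omega_*/4$.

**One entry.** Let $f_0=f$, $f_1=f(\cdot-t)$ and $m=p\max(f_0,f_1)$. For $b\in\{0,1\}$, put $\tilde f_b=\min(f_b,m)$, so that $pf_b\le\tilde f_b\le f_b$. For an entry with density $f_b$ and value $x$, the adversary reveals it with probability
$$\frac{\tilde f_b(x)-pf_b(x)}{(1-p)f_b(x)}.$$
Together with $\Omega$, this gives the revealed value the sub-density $\tilde f_b$.

We have $m-\tilde f_b=(pf_{1-b}-f_b)_+$. By symmetry, these two functions have the same integral $\beta$. So the two observation laws, including the outcome "missing", are within total variation distance $\beta$.

By (N3), once $pf_1-f_0$ becomes positive it stays nonnegative. Hence
$$\beta=\sup_x\big(p\bar F(x-t)-\bar F(x)\big).$$
For $x\ge Q(p\tau)$, this expression is at most $p\tau$. For smaller $x$ it is nonpositive, because $\bar F(x-t)/\bar F(x)$ is nondecreasing by (N1) and equals $1/p$ at $Q(p\tau)$. Thus $\beta\le r/(4n)$.

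**The matrix.** Partition $[n]$ into $r$ blocks $B_k$ with sizes in $[n/(2r),2n/r]$. Let $P$ be the $n\times r$ indicator matrix of the partition. For $\theta\in\{0,1\}^{n\times r}$, put
$$M^\theta=(\Lambda P+t\theta)P^T.$$
The column space of $P$ is $2$-incoherent. So for large $\Lambda$, every $M^\theta$ has rank $r$ and is $3$-incoherent. Subtract the known matrix $\Lambda PP^T$, and apply the one-entry adversary independently to all entries.

We finish with Assouad's argument. Flipping one bit $\theta_{ik}$ changes the law of the data by at most $|B_k|\beta\le1/2$ in total variation. For uniform $\theta$, any guess of that bit is therefore wrong with probability at least $1/4$.

Guess the bit by rounding the mean of $\widehat M-\Lambda PP^T$ on $\{i\}\times B_k$ to $0$ or $t$. Let $X$ be the fraction of matrix entries whose bit is guessed wrongly. Then $\mathrm{err}(\widehat M)^2\ge t^2X/4$ and $\mathbb EX\ge1/4$. Since $X\le1$, we get $\Pr(X\ge1/8)\ge1/7$. On this event, $\mathrm{err}(\widehat M)\ge t/\sqrt{32}\ge\omega_*/23$. Some fixed $\theta$ attains at least the average probability. □

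### 4.2 Proof of Theorem 3

Put $\alpha=10^{-6}$ and $\Lambda=(\alpha/10)\,\sigma\sqrt{(\log n)/p}$. Let $z_1$ and $z_2$ be the unit-length indicators of the first $\alpha n$ indices and of the rest. Define
$$M^*=\Lambda n\,(z_1z_1^T+z_1z_2^T+z_2z_1^T).$$
Its polar factor is
$$UV^T=(z_1z_1^T+2z_1z_2^T+2z_2z_1^T-z_2z_2^T)/\sqrt5.$$
The adversary reveals the whole lower right block $\Gamma$, on which $M^*=0$.

With probability $1-o(1)$, the following all hold.

* $\|E\|_\infty\le2.5\,\sigma\sqrt{\log n}$ and $\|E\|_F^2\le2n^2\sigma^2$.
* The validation set has at least $n^2/3$ entries in $\Gamma$ and at most $n^2p$ outside it.
* Claim 1 holds for the training set, with rate $p/2$ and $R=1/\alpha$.
* The training part of each of the four blocks, and the validation part of $\Gamma$, has an indicator matrix within $O(\sqrt{nq\log n})$ of its mean in operator norm. Here $q\in\{p/2,1/2\}$ is its sampling rate. This is the matrix Bernstein inequality.

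Let $Z$ solve the training program at any $\delta\ge4\sigma\sqrt{\log n}$. Put $\Delta=Z-M^*$ and $t=\min(\delta/4,\Lambda)$. The matrix $M^*+tn\,z_2z_2^T$ is feasible. Its nuclear norm is
$$n\sqrt{(\Lambda-t)^2+4\Lambda^2}\le\sqrt5\,\Lambda n-\frac{tn}{2\sqrt5}.$$
Also $\|Z\|_*\ge\sqrt5\,\Lambda n+\langle UV^T,\Delta\rangle$. With $m_{kl}=z_k^T\Delta z_l/n$, it follows that
$$m_{22}-m_{11}-2m_{12}-2m_{21}\ge t/2.\tag{9}$$

**Large tolerances are inaccurate.** If $\delta>4\Lambda$, then $t=\Lambda$. By (9) and Cauchy–Schwarz, $\mathrm{err}(Z)\ge\Lambda/(2\sqrt{10})$. The same argument applies to the refitted solution.

**Smaller tolerances are not selected.** Suppose $\delta\le4\Lambda$. Claim 1 gives $\|\Delta\|_F\le40n\delta$. Since $M^*$ is feasible, the subgradient inequality gives $\|\mathcal P_{T^\perp}(\Delta)\|_*\le-\langle UV^T,\Delta\rangle$. As $\mathcal P_T(\Delta)$ has rank at most four, $\|\Delta\|_*=O(n\delta)$.

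By the operator norm bounds, the mean of $\Delta$ on each of the five sampled sets is within $O(\delta\sqrt{\log n/(np)})=o(\delta)$ of its mean on the whole block. On training entries, $|\Delta_{ij}|\le13\delta/8$. So all four block means are at most $2\delta$ in absolute value. This gives $|m_{11}|\le2\alpha\delta$ and $|m_{12}|,|m_{21}|\le2\sqrt\alpha\,\delta$. Now (9) gives $m_{22}\ge\delta/9$.

The mean of $E$ on the validation part of $\Gamma$ is $O(\sigma)=o(\delta)$. The mean of $Z-M$ there is therefore at least $\delta/10$. So the validation loss is at least
$$n^2\delta^2/300\ge n^2\sigma^2(\log n)/20.$$
The largest grid value gives $Z=0$, whose validation loss is at most
$$2n^2p(\Lambda/\alpha)^2+4n^2\sigma^2=n^2\sigma^2\big((\log n)/50+4\big).$$
For large $n$ this is smaller, so the selected tolerance exceeds $4\Lambda$. □

## 5 Principal component regression

Run Algorithm 1, and let $\widehat Z^{(R)}$ be a best approximation of $\widehat Z$ of rank at most $R$. Let $\widehat\beta$ be a least-squares fit of $y$ on $\widehat Z^{(R)}$.

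**Theorem 4.** *On the event of Theorem 1(a),*
$$\mathbb E_\zeta\,\frac1n\big\|\widehat Z^{(R)}\widehat\beta-M^*\beta^*\big\|^2\le\frac{\gamma^2R}n+6400\,n\,(\omega+\eta)^2\|\beta^*\|^2.$$

*Proof.* Let $\Pi$ project onto the column space of $\widehat Z^{(R)}$. The prediction error is the orthogonal sum of $\Pi\zeta$ and $(I-\Pi)(\widehat Z^{(R)}-M^*)\beta^*$. We have $\mathbb E\|\Pi\zeta\|^2\le\gamma^2R$. Since $R\ge r$, we also have $\|\widehat Z^{(R)}-M^*\|_F\le2\|\widehat Z-M^*\|_F$. Apply Theorem 1. □

**Remark.** This prediction error is the quantity bounded in the proof of BRW's Theorem 2. For Gaussian noise and negligible $\eta$, our second term improves on theirs by a factor of order at least $\kappa^6r^6\mu^4/p^2$. For uniform noise and constant $p$ and $R$, the whole bound is $O((\gamma^2+\sigma^2\|\beta^*\|^2)/n)$.

## 6 Conclusion

The multipliers of the entrywise constrained SDP determine a good tolerance even when an adversary chooses most of the observations. At bounded rank and incoherence, the tuned program is minimax optimal for each symmetric log-concave noise law without being told the law.

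Two limitations remain. The algorithm needs an upper bound $R$ on $\mu r$, and we do not know whether that bound can also be chosen from the data. Condition (4) is quadratic in $R$, whereas noiseless completion needs only $np\gtrsim\mu r\log n$ (Yan et al., 2026).

## References

Agarwal, A., Shah, D., Shen, D., and Song, D. (2019). On robustness of principal component regression. arXiv:1902.10920.

Bhaskara, A., Ruwanpathirana, K., and Wijewardena, M. (2021). Principal component regression with semirandom observations via matrix completion. *AISTATS*, PMLR 130.

Candès, E. J. and Plan, Y. (2010). Matrix completion with noise. *Proceedings of the IEEE*, 98.

Charikar, M. (2002). Similarity estimation techniques from rounding algorithms. *STOC*.

Chen, X., Niu, X., Xu, G., and Zhu, J. (2026). Noisy matrix completion under informative missingness. arXiv:2610.04859.

Chen, Y., Chi, Y., Fan, J., Ma, C., and Yan, Y. (2020). Noisy matrix completion: Understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM Journal on Optimization*, 30.

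Cheng, Y. and Ge, R. (2018). Non-convex matrix completion against a semi-random adversary. *COLT*.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. Preprint.

Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42.

Hansen, P. C. (1992). Analysis of discrete ill-posed problems by means of the L-curve. *SIAM Review*, 34.

Kao, Y.-C., Xu, M., and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: Adaptive rates for symmetric mean estimation. *COLT*.

Kelner, J. A., Li, J., Liu, A., Sidford, A., and Tian, K. (2024). Semi-random matrix completion via flow-based adaptive reweighting. *NeurIPS*.

Klopp, O. (2014). Noisy low-rank matrix completion with general sampling distribution. *Bernoulli*, 20.

Krahmer, F. and Stöger, D. (2021). On the convex geometry of blind deconvolution and matrix completion. *Communications on Pure and Applied Mathematics*, 74.

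Langford, J. and Shawe-Taylor, J. (2002). PAC-Bayes & margins. *NIPS*.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

McAllester, D. (2003). Simplified PAC-Bayesian margin bounds. *COLT*.

Yan, H., Cao, Y., Tong, Y., Zhang, Q., Lu, C., Hu, X., and Zhou, B. (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

Yang, Y. and Ma, C. (2022). Optimal tuning-free convex relaxation for noisy matrix completion. arXiv:2207.05802.

Yi, Y. and Neykov, M. (2021). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630.
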